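\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\bO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Rew}{\mathtt{Rew}}
\newcommand{\stoc}{\mathrm{stoc}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\bmin}{\beta_{\min}}
\DeclareMathOperator{\clip}{clip}

\title{Online Resource Allocation With General Constraints:\\ Zero Violation at Minimax Regret}
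\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{online resource allocation} (ORA) with general constraints, an agent serves $T$ requests subject to budgets and to $m$ long-term constraints whose costs may have either sign. Chiefari, Stradi, Castiglioni and Marchesi gave a best-of-both-worlds algorithm for this problem with violation $\tO(M^2\sqrt T/\rho)$, where $M$ counts all the constraints and $\rho$ is the unknown Slater margin. We remove the violation and determine the regret that this costs. Without knowing $\rho$, our algorithm ends with \emph{all} constraints satisfied whenever $\rho$ exceeds a threshold $\tO(\sqrt{\min\{m,T\}}/T)$. This holds with high probability on stochastic inputs and surely on adversarial ones. The stochastic regret is
\[
\tO\Big(\min\big\{T,\ m^{1/4}\sqrt{T/\rho},\ \sqrt T/\rho\big\}\Big),
\]
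and for $m\ge2$ we prove a matching lower bound up to logarithmic factors. The adversarial $\alpha$-regret is $\tO(\sqrt T)$, for the same ratio $\alpha=\rho/(1+\rho)$ as before. Even with no margin, the violation never exceeds $\tO(\sqrt{\min\{m,T\}})$, which is also optimal. The main tool is a rule that rejects a small fraction of the proposed actions so that the cumulative cost follows an almost stationary Gaussian walk.
\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{online resource allocation} (ORA), requests arrive one at a time. The agent sees the reward and the costs of every way of serving the current request, and must choose without seeing later ones. For budget constraints, \citet{BLM} showed that one algorithm can have $\tO(\sqrt T)$ regret on i.i.d.\ requests while earning a fixed fraction of the optimum on arbitrary requests.

\citet{CSCM} extended this \emph{best-of-both-worlds} guarantee to general constraints, such as return-on-investment or fairness requirements, in which an action can help one constraint and hurt another. Their algorithm respects the budgets exactly, but the general constraints are only guaranteed up to $\tO(M^2\sqrt T/\rho)$. Here $M$ is the total number of constraints and $\rho$ is the Slater margin. We ask whether the general constraints can be met exactly as well, and at what regret.

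The usual remedy is to tighten each constraint by the size $\sqrt T$ of its random fluctuations. A unit of slack can cost $1/\rho$ in reward, which suggests regret $\sqrt T/\rho$. This is not the right rate when $\rho\ll1/\sqrt m$. Since the agent sees the costs before acting, it can suppress the fluctuations and then needs much less slack.

\subsection{Original Contributions}

Our algorithm takes a \emph{tolerance} $\Delta\ge0$ on the final violation of the $m$ general constraints. It knows neither the margin nor the input regime. With the convention $1/0=\infty$, let
\begin{equation}\label{eq:psi}
\Psi(T,m,\rho,\Delta):=\min\Big\{T,\ \frac{\sqrt m\,T}{\Delta},\ m^{1/4}\sqrt{\frac T\rho},\ \frac{\sqrt T}{\rho}\Big\},
\end{equation}
and let $\bmin$ be the smallest per-round budget. We prove the following.
\begin{itemize}[leftmargin=0.5cm]
\item \emph{Violation} (Theorem~\ref{thm:viol}). Budgets always hold. On every sequence and at every round, the violation is at most $\max\{\Delta,b_\star\}$, where $b_\star=\tO(\sqrt{\min\{m,T\}})$. If $\rho\ge84b_\star/T$, the final violation is at most $\Delta$, surely in the adversarial setting and with high probability in the stochastic one.
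\item \emph{Stochastic regret} (Theorem~\ref{thm:stoc}). The regret is $\tO(\Psi+\sqrt{T/\bmin})$. For $\Delta=0$ it is $\tO(\Psi)$.
\item \emph{Adversarial regret} (Theorem~\ref{thm:adv}). For $\alpha=\rho/(1+\rho)$, the $\alpha$-regret is $\tO(\sqrt T)$ on every sample path.
\item \emph{Optimality} (Theorems~\ref{thm:lb} and~\ref{thm:lb2}). Let $m\ge2$. For tolerances up to order $\sqrt{T/\ln T}$, regret $\widetilde\Omega(\Psi)$ is unavoidable, even if the distribution is known. The worst-case violation $b_\star$ and the adversarial margin threshold $b_\star/T$ are also optimal up to logarithmic factors.
\end{itemize}

Table~\ref{tab} shows two choices of $\Delta$. The first improves the polynomial factors in all three bounds of \citet{CSCM}. The second is our main result. Its margin condition only excludes instances on which their violation bound exceeds $T$. Its regret depends on $\rho$, as Theorem~\ref{thm:lb} shows it must.

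\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Final violation & Stochastic regret & Adversarial $\alpha$-regret\\
\midrule
\citet{CSCM} & $M^2\sqrt T/\rho$ & $M\sqrt T/\bmin^2$ & $M\sqrt T/\bmin^2$\\
This work, $\Delta=\widetilde\Theta(\sqrt T)$ & $\sqrt T$ & $\sqrt{T/\bmin}$ & $\sqrt T$\\
This work, $\Delta=0$ & $0$ & $\min\{m^{1/4}\sqrt{T/\rho},\sqrt T/\rho\}$ & $\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Guarantees up to logarithmic factors. The entry $0$ becomes $b_\star$ if $\rho<84b_\star/T$.}\label{tab}
\end{table}

\subsection{Related Works}

The closest work is \citet{CSCM}, whose model and benchmarks we adopt. Exact feasibility with signed costs is known under additional structure. \citet{CSM} obtain it in both regimes for replenishable budgets, where the void action itself provides the margin $\rho$. Their regret is $\bO(m\sqrt T/\rho)$ when that margin is known. In the stochastic setting, \citet{FPW} treat one return-on-spend constraint and a budget, \citet{Ao} treat one signed constraint imposed at all times, and \citet{Chen} treat exogenous replenishment. The idea of collecting slack in a first phase and using it in a second is from \citet{FPW}. Here no single action need produce slack, and the right amount of slack depends on the unknown $\rho$.

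In online learning with long-term constraints, tightening was used by \citet{MJY}. The ratio $\rho/(1+\rho)$ appears in \citet{Cast}, and \citet{BCC} prove it optimal for bandits with general constraints. Regret and violation $\tO(\sqrt T)$ without Slater's condition are known for stochastic constraints in bandits \citep{BCCF} and in online convex optimization \citep{YLL}. Our focus is on violations below $\sqrt T$.

We borrow several techniques. Solving a scaled program on all requests seen so far, including the current one, and analyzing it backwards in time is due to \citet{KRTV}. Switching to a robust algorithm when a test fails follows \citet{BS}. Our robust algorithm is a one-dimensional dual descent in the style of \citet{BLM}, compared against the mixture of actions used by \citet{CSCM}.

Reducing discrepancy by rejecting samples is called online thinning \citep{DFGR}. \citet{LSS} balance vectors with a walk that preserves a Gaussian law, with transition probabilities given by series along the direction of the step. \citet{SV25,SV26} confine a walk with \emph{symmetric} steps by a Metropolis rejection rule. Our rule builds on both ideas. It handles steps that only have mean zero, and it does not use their distribution.

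\section{Preliminaries}

There are $T\ge2$ rounds, $m\ge1$ general constraints, $n\ge0$ resources and an action set $\X$. Let $M=m+n$. In round $t$ the agent observes $\gamma_t=(f_t,\bm g_t,\bm h_t)$, consisting of a reward $f_t:\X\to[0,1]$, costs $\bm g_t:\X\to[-1,1]^m$ and consumptions $\bm h_t:\X\to[0,1]^n$. It then picks $x_t\in\X$. A \emph{void action} $\varnothing$ always has zero reward, costs and consumptions. Resource $j$ has budget $\beta_jT>0$, and $\bmin:=\min\{1,\beta_1,\dots,\beta_n\}$. The total reward and the violation are
\[
\Rew:=\sum_{t\le T}f_t(x_t),\qquad V_t:=\max_{i\in[m]}\sum_{s\le t}g_{s,i}(x_s).
\]
We write $\tilde{\bm g}_t:=(\bm g_t,\bm h_t-\bm\beta)$ for the vector of all $M$ constraints. Functions on $\X$ extend linearly to distributions on $\X$. We assume that the maxima below are attained and are selected by fixed measurable rules. The map $\clip_I$ is the projection onto an interval $I$. The notation $\bO$ hides absolute constants, and $\tO$ also hides powers of $\ln(MT/\delta)$, where $\delta\in(0,1)$ is a confidence parameter.

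\subsection{Stochastic Setting}

The inputs are i.i.d.\ with unknown law $\mathcal P$. Let $\OPT(\bm\gamma)$ be the largest reward of an action sequence satisfying $\sum_t\tilde{\bm g}_t(x_t)\le\bm0$. Define
\[
\OPT_\stoc:=\E[\OPT(\bm\gamma)],\qquad R_T:=\OPT_\stoc-\E[\Rew],\qquad
\rho_\stoc:=\max_{\pi}\min_{i\in[M]}\E_{\gamma\sim\mathcal P}[-\tilde g_i(\pi(\gamma))],
\]
where $\pi$ ranges over maps from inputs to actions. A \emph{feasible policy} is a possibly randomized map $\pi$ with $\E[\tilde{\bm g}(\pi(\gamma))]\le\bm0$. Its \emph{value} is $\E[f(\pi(\gamma))]$.

\subsection{Adversarial Setting}

The inputs are arbitrary. For each round, let
\[
f_t^*:=\max_xf_t(x),\qquad \rho_t:=\max_x\min_{i\in[M]}\big(-\tilde g_{t,i}(x)\big),\qquad \alpha_t:=\frac{\rho_t}{1+\rho_t},
\]
and let $x_t^*$ and $x_t^\circ$ attain the two maxima. The margin is $\rho_\adv:=\min_t\rho_t$, the ratio is $\alpha:=\rho_\adv/(1+\rho_\adv)$, and the $\alpha$-regret is $\alpha\text{-}R_T:=\alpha\,\OPT(\bm\gamma)-\Rew$. All these margins, and $\rho_\stoc$, lie in $[0,\bmin]$. For i.i.d.\ inputs, the policy that plays $x_t^\circ$ shows that $\E[\rho_t]\le\rho_\stoc$.

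\subsection{Empirical Formulation}

Set
\[
L:=\ln\frac{30MT^3}{\delta},\qquad H:=\Big\lceil6\sqrt{TL/\bmin}+3L^2/\bmin\Big\rceil.
\]
Note that $L\ge\max\{5,2+\ln T\}$. To a \emph{rejection rate} $\epsilon\in[0,1]$ we associate
\[
w_k:=\begin{cases}3\sqrt{kL}&\epsilon=0,\\ 34L\sqrt m/\epsilon&\epsilon>0,\end{cases}
\qquad
b(\epsilon):=\begin{cases}9\sqrt{TL}&\epsilon=0,\\ 34L^2\sqrt m/\epsilon&\epsilon>0,\end{cases}
\]
and we let $b_\star:=\min\{b(0),b(1/4)\}$.

Let $\D_k$ be the \emph{unordered} multiset $\{\gamma_1,\dots,\gamma_k\}$. The \emph{empirical program} chooses a distribution $\pi(\gamma)$ on $\X$ for each $\gamma\in\D_k$:
\begin{equation}\label{eq:lp}
\LP_k:=\max_\pi\sum_{s\le k}f_s(\pi(\gamma_s))\quad\text{s.t.}\quad
\begin{cases}
\sum_{s\le k}g_{s,i}(\pi(\gamma_s))\le w_k& i\in[m],\\
\sum_{s\le k}h_{s,j}(\pi(\gamma_s))\le(\sqrt{\beta_jk}+\sqrt L)^2& j\in[n].
\end{cases}
\end{equation}
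The void action makes it feasible. By averaging, nothing is lost by giving equal inputs the same distribution. We fix a solution $\pi_k$ that depends only on $\D_k$, and not on the order of arrival.

\section{Algorithm}

Algorithm~\ref{alg:thin} proposes the action that the empirical program assigns to the current request, and rejects it with probability at most $\epsilon$. To define the rejection rule for $\epsilon>0$, let $\sigma:=12\sqrt{mL}/\epsilon$. For $\bm z,\bm v\in\mathbb R^m$ with $\bm v\ne\bm0$, put $y:=\langle\bm z,\bm v\rangle/\sigma^2$, $q:=\|\bm v\|_2^2/\sigma^2$ and
\begin{equation}\label{eq:r}
r(\bm z,\bm v):=\begin{cases}
\phantom{-}\sum_{l\ge1}(y+lq)\,e^{-ly-l^2q/2}&y\ge0,\\[2pt]
-\sum_{l\le0}(y+lq)\,e^{-ly-l^2q/2}&y<0,
\end{cases}
\end{equation}
where $l$ ranges over integers. Let $r(\bm z,\bm0):=1$. The acceptance probability is
\[
a(\bm z,\bm v):=\clip_{[1-\epsilon,1]}\big((1-\epsilon/2)\,r(\bm z,\bm v)\big).
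\]
For $\epsilon=0$ we set $a\equiv1$ and $\sigma=0$.

\begin{algorithm}[ht]
\caption{\textsc{Re-solve and Thin}$(\epsilon)$}\label{alg:thin}
\begin{algorithmic}[1]
\State Draw $\bm Z_0\sim\mathcal N(\bm0,\sigma^2I_m)$
\For{$k=1,2,\dots$}
\State Observe $\gamma_k$, solve \eqref{eq:lp} and draw $\widehat x_k\sim\pi_k(\gamma_k)$
\State $\bar{\bm g}_k\gets\frac1k\sum_{s\le k}\bm g_s(\pi_k(\gamma_s))$ and $\bm v_k\gets\bm g_k(\widehat x_k)-\bar{\bm g}_k$
\State Draw $U_k$ uniformly from $[0,1]$ and set $I_k\gets\mathbf 1\{U_k\le a(\bm Z_{k-1},\bm v_k)\}$
\State Output $x_k=\widehat x_k$ if $I_k=1$, and $x_k=\varnothing$ otherwise
\State $\bm Z_k\gets\bm Z_{k-1}+I_k\bm v_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} runs this routine twice. The first run collects slack, using \emph{saving inputs} derived from the true ones. These have actions $(x,\chi)\in\X\times\{0,1\}$, reward $\chi$, costs $\bm g_t(x)+\chi\bm1\in[-1,2]^m$, consumptions $\bm h_t(x)$ and void action $(\varnothing,0)$. When the routine outputs $(x,\chi)$, the agent plays $x$. Let $S_k$ be the sum of the bits $\chi$ over the first $k$ saving rounds, and let $\tau$ be the total number of saving rounds played.

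\begin{algorithm}[ht]
\caption{\textsc{Save and Spend}}\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $\bm\beta$, $\delta$, tolerance $\Delta\ge0$
\State If $4H>T$, use the fallback rule in all rounds. Otherwise proceed as follows until round $T$.
\State \textbf{Idle.} Play $\varnothing$ for $2H$ rounds.
\State \textbf{Save.} Choose $\epsilon_1\in\{0,1/4\}$ with $b(\epsilon_1)=b_\star$. Run Algorithm~\ref{alg:thin} with rate $\epsilon_1$ on the saving inputs. Stop at the first $k\ge0$ for which \eqref{eq:stop} holds.
\State \textbf{Spend.} Choose $\epsilon_2\in\{0,\tau/T\}$ to minimize $b(\epsilon_2)$. Run a fresh copy of Algorithm~\ref{alg:thin} with rate $\epsilon_2$ on the true inputs.
\State If an action of either run would break one of (T1)--(T3), do not play it. Use the fallback rule in that round and all later ones.
\end{algorithmic}
\end{algorithm}

The stopping rule is
\begin{equation}\label{eq:stop}
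\Delta+S_k-b_\star\ \ge\ \min\{b(0),\,b(k/T)\}.
\end{equation}
Its left side is the slack available for spending. Saving thus ends once the reward that rejections would lose is comparable to the time already spent. This balances the two losses without estimating $\rho$.

In the following tests, sums range over the $k$ rounds of the current phase, including the current round.
\begin{enumerate}[label=(T\arabic*),leftmargin=1.2cm]
\item For the inputs given to the running copy, each cumulative cost is at most $b(\epsilon)$, where $\epsilon$ is the rate of that copy, and each resource $j$ has cumulative consumption at most $\beta_j(k+H)$.
\item While saving, $\sum_t\rho_t\le8S_k+290L$.
\item While spending, $\sum_t(\alpha_tf_t^*-f_t(x_t))\le450\sqrt{TL}$.
\end{enumerate}

The \emph{fallback rule} keeps a scalar account $A$. If it starts after round $t_0$, then initially $A=-D$, where $D:=(V_{t_0}-\Delta)_+$. Let $\lambda(A):=\clip_{[0,1]}(1-(A-1)/\sqrt T)$. If $f_t^*>(1+\rho_t)\lambda(A)$, the rule plays $x_t^*$ and subtracts $1$ from $A$. Otherwise it plays $x_t^\circ$ and adds $\rho_t$ to $A$.

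\section{Bounding the Cumulative Costs}\label{sec:costs}

This section shows that Algorithm~\ref{alg:thin} keeps the costs below $b(\epsilon)$ while losing about a $2\epsilon$ fraction of the reward. No margin is needed.

\subsection{Difference Between Symmetric and General Steps}

\begin{example}
Suppose that each request offers reward $1$ at cost $(1,-1)$ or $(-1,1)$, with equal probability. Accepting everything gives violation of order $\sqrt T$. Rejecting the steps that leave $[-b,b]^2$, for an integer $b$, preserves the uniform law on $2b+1$ points. In the long run it loses only a $1/(2b+1)$ fraction of the reward. The reason is that the probability flow along each step $\bm v$ cancels the flow along $-\bm v$. If the costs are instead uniform on $(1,0)$, $(0,1)$ and $(-1,-1)$, the mean is still zero but no such pairing exists.
\end{example}

Rule \eqref{eq:r} replaces pairing by linearity. Let $\nu$ be the density of $\mathcal N(\bm0,\sigma^2I_m)$. The series is chosen so that the net flow into $\bm z$ caused by the step $\bm v$ is proportional to $\langle\nabla\nu(\bm z),\bm v\rangle$, up to a negligible error. This expression is linear in $\bm v$, so it averages to zero under every centered law.

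\begin{lemma}\label{lem:filter}
Let $\epsilon\in(0,1]$. Let $\bm Z\sim\nu$, $\bm v\in[-3,3]^m$ and $U$ be independent, with $\E[\bm v]=\bm0$ and $U$ uniform on $[0,1]$. Then the law of $\bm Z+\mathbf 1\{U\le a(\bm Z,\bm v)\}\bm v$ is within total variation distance $2e^{-L}$ of $\nu$.
\end{lemma}

\subsection{A Margin-Free Upper Bound}

\begin{lemma}\label{lem:main}
Run Algorithm~\ref{alg:thin} with $\epsilon\in[0,1]$ on i.i.d.\ inputs with costs in $[-1,2]^m$. Suppose that some feasible policy has value $\omega$. With probability at least $1-10MT^2e^{-L}$, for all $k\le T$, $i\in[m]$ and $j\in[n]$,
\[
\sum_{s\le k}g_{s,i}(x_s)\le b(\epsilon),\qquad
\sum_{s\le k}h_{s,j}(x_s)\le\beta_j(k+H),\qquad
\sum_{s\le k}f_s(x_s)\ge(1-2\epsilon)k\omega-6\sqrt{k\omega L}.
\]
\end{lemma}

The difficulty is that $\pi_k$ is learned from data, so $\bm v_k$ need not be centered given the past. It is, however, exactly centered given the multiset $\D_k$. Lemma~\ref{lem:filter} returns nearly the same law $\nu$ for every value of $\D_k$. Hence $\bm Z_k$ stays nearly independent of $\D_k$, which is what the next round needs. Applying the same rejection rule to a fixed feasible policy shows that $\LP_k$ is large. Appendix~\ref{app:costs} proves both lemmas.

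\section{Theoretical Results}

Theorems~\ref{thm:viol}--\ref{thm:adv} concern Algorithm~\ref{alg:main} with any $\delta\in(0,1)$ and $\Delta\ge0$.

\subsection{Constraint Violation}\label{sec:viol}

\begin{theorem}\label{thm:viol}
On every input sequence and for every realization of the algorithm's randomness, all budgets are respected and
\[
\max_{t\le T}V_t\le\max\{\Delta,b_\star\},\qquad\text{where } b_\star=\min\{9\sqrt{TL},\,136L^2\sqrt m\}.
\]
If $\rho_\adv\ge84b_\star/T$, then $V_T\le\Delta$ surely. In the stochastic setting, if $\rho_\stoc\ge84b_\star/T$, then $V_T\le\Delta$ with probability at least $1-\delta/T$.
\end{theorem}

The algorithm can run up a debt beyond $\Delta$ only while $S_k<b_\star$. Test (T2) prevents an adversary from prolonging this period, so the fallback rule has time to repay the debt. See Appendix~\ref{app:viol}.

\subsection{Stochastic Setting}\label{sec:stoc}

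\begin{theorem}\label{thm:stoc}
In the stochastic setting, with $\rho=\rho_\stoc\ge0$,
\[
R_T=\bO\bigg(\sqrt{\frac{TL}{\bmin}}+\frac{L^2}{\bmin}
+\min\Big\{T,\ \frac{L^2\sqrt m\,T}{\Delta},\ Lm^{1/4}\sqrt{\frac T\rho},\ \frac{\sqrt{TL}}\rho\Big\}\bigg).
\]
The minimum can be dropped if $\Delta\ge18\sqrt{TL}$. For $\Delta=0$, we have $R_T=\tO(\Psi(T,m,\rho,0))$.
\end{theorem}

After $k$ saving rounds the slack is about $\Delta+k\rho$, and the stopping rule asks for about $\min\{\sqrt T,\sqrt mT/k\}$. Comparing the two gives $\tau=\tO(\Psi)$. Saving and the later rejections together cost at most $3\tau$. See Appendix~\ref{app:stoc}.

\subsection{Adversarial Setting}\label{sec:adv}

\begin{theorem}\label{thm:adv}
On every input sequence, even an adaptively chosen one, and for every realization of the algorithm's randomness,
\[
\alpha\text{-}R_T\ \le\ \sum_{t\le T}\alpha_tf_t^*-\Rew\ \le\ \bO\big(\sqrt{TL}+L^2\big).
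\]
\end{theorem}

Tests (T2) and (T3) bound the loss before a switch, and the fallback rule bounds it afterwards. See Appendix~\ref{app:adv}.

\subsection{Lower Bounds}\label{sec:lb}

In both theorems below, $c_1>0$ is a small absolute constant, $T$ exceeds an absolute constant, and the instances use no budgets.

\begin{theorem}\label{thm:lb}
Let $m\ge2$, $\rho\in[0,1/4]$ and $0\le\Delta\le c_1\sqrt{T/\ln T}$. There is a distribution with $\rho_\stoc\ge\rho$ on which every online algorithm with $\Pr(V_T>\Delta)\le1/T$ satisfies
\[
R_T\ \ge\ c_1\,\frac{\Psi(T,m,\rho,\Delta)}{(\ln T)^{3/2}}.
\]
This remains true if the algorithm knows the distribution and only guarantees $\E[V_T]\le\Delta+1$.
\end{theorem}

In the hard instance, slack comes from occasional noisy offers, and the noise can be corrected for free at a limited rate. The offline optimum spreads the correction over all rounds. An online algorithm has too little time to correct the last offers.

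Thus, for $m\ge2$ and margin at least $\rho\in[0,1/4]$, the minimax regret under zero violation with probability $1-1/T$ is
\[
\widetilde\Theta\big(\min\{T,\ m^{1/4}\sqrt{T/\rho},\ \sqrt T/\rho\}\big).
\]
Algorithm~\ref{alg:main} attains it when $\rho\ge84b_\star/T$. For smaller $\rho$ the rate is $\widetilde\Theta(T)$, which the void action attains. If $\bmin$ is a constant, Theorems~\ref{thm:stoc} and~\ref{thm:lb} also match for all positive tolerances in the stated range.

\begin{theorem}\label{thm:lb2}
Let $m\ge2$ and $\kappa:=c_1\sqrt{\min\{m,T\}/\ln T}$. Suppose that an algorithm has $V_T\le\kappa$ almost surely on every sequence with $\rho_\adv\ge\kappa/T$. Then it has $R_T\ge T/2$ on some distribution with $\rho_\stoc\ge1/(8\sqrt m)$.
\end{theorem}

So the worst-case violation and the adversarial margin threshold in Theorem~\ref{thm:viol} can be improved by at most logarithmic factors. Both lower bounds are proved in Appendix~\ref{app:lb}.

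\section{Discussion and Open Problems}

General constraints can be met exactly in best-of-both-worlds ORA, at a stochastic regret that is optimal in $T$, $m$ and $\rho$ up to logarithmic factors. The price is computational. Our algorithm solves a linear program in each round, whereas that of \citet{CSCM} takes a gradient step. We do not know whether a first-order method can reach the same rates. We also leave open the exact logarithmic factors, and our lower bounds do not cover $m=1$. Finally, we do not improve the ratio $\alpha$, nor address the question of \citet{CSCM} about bounded non-stationarity.

\begin{thebibliography}{99}\small
\bibitem[Ao et al.(2024)]{Ao} R.~Ao, H.~Chen, D.~Simchi-Levi and F.~Zhu. Online resource allocation with average budget constraints. arXiv:2402.11425, 2024.
\bibitem[Balseiro et al.(2023)]{BLM} S.~R. Balseiro, H.~Lu and V.~Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 71(1):101--119, 2023.
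\bibitem[Bernasconi et al.(2024a)]{BCC} M.~Bernasconi, M.~Castiglioni and A.~Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575, 2024.
\bibitem[Bernasconi et al.(2024b)]{BCCF} M.~Bernasconi, M.~Castiglioni, A.~Celli and F.~Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118, 2024.
\bibitem[Bubeck and Slivkins(2012)]{BS} S.~Bubeck and A.~Slivkins. The best of both worlds: Stochastic and adversarial bandits. In \emph{COLT}, 2012.
\bibitem[Castiglioni et al.(2022)]{Cast} M.~Castiglioni, A.~Celli, A.~Marchesi, G.~Romano and N.~Gatti. A unifying framework for online optimization with long-term constraints. arXiv:2209.07454, 2022.
\bibitem[Chen et al.(2026)]{Chen} Y.~Chen, Y.~Zhou, B.~Mo, J.~Ying, Y.~Ruan and Z.~Ye. Online linear programming with replenishment. arXiv:2601.14629, 2026.
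\bibitem[Chiefari et al.(2026a)]{CSCM} E.~F. Chiefari, F.~E. Stradi, M.~Castiglioni and A.~Marchesi. Online resource allocation with general constraints. arXiv:2605.10519, 2026.
\bibitem[Chiefari et al.(2026b)]{CSM} E.~F. Chiefari, F.~E. Stradi and A.~Marchesi. Online resource allocation with replenishable budgets. arXiv:2609.35384, 2026.
\bibitem[Dwivedi et al.(2016)]{DFGR} R.~Dwivedi, O.~N. Feldheim, O.~Gurel-Gurevich and A.~Ramdas. The power of online thinning in reducing discrepancy. arXiv:1608.02895, 2016.
\bibitem[Feng et al.(2022)]{FPW} Z.~Feng, S.~Padmanabhan and D.~Wang. Online bidding algorithms for return-on-spend constrained advertisers. arXiv:2208.13713, 2022.
\bibitem[Kesselheim et al.(2014)]{KRTV} T.~Kesselheim, K.~Radke, A.~T\"onnis and B.~V\"ocking. Primal beats dual on online packing LPs in the random-order model. In \emph{STOC}, 2014.
\bibitem[Liu et al.(2021)]{LSS} Y.~P. Liu, A.~Sah and M.~Sawhney. A Gaussian fixed point random walk. arXiv:2104.07009, 2021.
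\bibitem[Mahdavi et al.(2012)]{MJY} M.~Mahdavi, R.~Jin and T.~Yang. Trading regret for efficiency: Online convex optimization with long term constraints. \emph{Journal of Machine Learning Research}, 13, 2012.
\bibitem[Smirnov and Vershynin(2025)]{SV25} G.~Smirnov and R.~Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932, 2025.
\bibitem[Smirnov and Vershynin(2026)]{SV26} G.~Smirnov and R.~Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.
\bibitem[Yu et al.(2026)]{YLL} K.~Yu, J.~Lee and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
\end{thebibliography}

\appendix

\section{Preliminary Results}

The first lemma is a standard Chernoff bound for adapted sequences.

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_k\in[0,1]$ be adapted to a filtration $(\mathcal F_s)$, let $\Sigma:=\sum_s\E[X_s\mid\mathcal F_{s-1}]$, and fix $u\ge0$. Each of the following events has probability at most $e^{-L}$:
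\[
\Big\{\Sigma\le u,\ \sum_sX_s>(\sqrt u+\sqrt L)^2\Big\},\qquad
\Big\{\Sigma\ge u,\ \sum_sX_s<u-2\sqrt{uL}\Big\}.
\]
\end{lemma}
\begin{proof}
For $|\theta|\le1$ and $x\in[0,1]$ we have $e^{\theta x}\le1+(e^\theta-1)x\le1+(\theta+\theta^2)x$. Hence $\exp(\theta\sum_sX_s-(\theta+\theta^2)\Sigma)$ has mean at most $1$. By Markov's inequality, $\theta\sum_sX_s\le(\theta+\theta^2)\Sigma+L$ except with probability $e^{-L}$. For the first event take $\theta=\min\{1,\sqrt{L/u}\}$. The second event is empty if $u<L$, and otherwise we take $\theta=-\sqrt{L/u}$.
\end{proof}

\begin{lemma}\label{lem:policy}
In the stochastic setting, let $\omega^*:=\OPT_\stoc/T$ and $\omega_0:=\E[\alpha_1f_1^*]$. Some feasible policy has value at least $\max\{\omega^*,\omega_0\}$. Moreover, $\omega_0\le\rho_\stoc$.
\end{lemma}
\begin{proof}
Given an input, insert it at a uniformly random position among $T-1$ fresh samples, and play the action that the offline optimum assigns to that position. This policy is feasible and has value $\omega^*$. Alternatively, play $x_t^*$ with probability $\alpha_t$ and $x_t^\circ$ otherwise. This policy has value at least $\omega_0$, and it is feasible because $\alpha_t-(1-\alpha_t)\rho_t=0$. Take the better of the two. Finally, $\omega_0\le\E[\rho_1]\le\rho_\stoc$.
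\end{proof}

\begin{lemma}\label{lem:fall}
Over any initial segment of the fallback rounds, and for every $i\in[M]$,
\[
\sum_t\tilde g_{t,i}(x_t)\le-\min\Big\{D,\sum_t\rho_t\Big\},\qquad
\sum_t\big(\alpha_tf_t^*-f_t(x_t)\big)\le D+1+\sqrt T.
\]
\end{lemma}
\begin{proof}
Let $A_t$ be the account after round $t$, and $d_t:=A_t-A_{t-1}\in\{-1,\rho_t\}$. In both cases $\tilde g_{t,i}(x_t)\le-d_t$. The rule plays $x_t^*$ only if $\lambda(A_{t-1})<1$, that is, only if $A_{t-1}>1$. So once this branch has been used, the account stays positive and $\sum_td_t\ge D$. Until then $\sum_td_t=\sum_t\rho_t$. This proves the first claim.

With $\lambda_t:=\lambda(A_{t-1})$, the rule guarantees
\[
f_t(x_t)+\lambda_td_t\ge\max\{f_t^*-\lambda_t,\ \lambda_t\rho_t\}\ge\alpha_t(f_t^*-\lambda_t)+(1-\alpha_t)\lambda_t\rho_t=\alpha_tf_t^*.
\]
Since $\lambda$ is $T^{-1/2}$-Lipschitz and $|d_t|\le1$, we have $\lambda_td_t\le\int_{A_{t-1}}^{A_t}\lambda+1/(2\sqrt T)$. The integrals sum to at most $\int_{-D}^\infty\lambda=D+1+\sqrt T/2$.
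\end{proof}

\section{Omitted Proofs and Lemmas of Section~\ref{sec:costs}}\label{app:costs}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Fix first a nonzero $\bm v\in[-3,3]^m$, and let $y,q$ be as in \eqref{eq:r}. Then $\sqrt q\le\epsilon/(4\sqrt L)$. If $\bm z\sim\nu$, then $y\sim\mathcal N(0,q)$.

\emph{Step 1: clipping changes little.} Let $\psi(u):=(|y|+uq)e^{-u|y|-u^2q/2}$ for $u\ge0$. This function is log-concave, has integral $1$, and satisfies $\sup\psi\le|y|+\sqrt q$. By definition, $r$ equals $\sum_{l\ge1}\psi(l)$ or $\sum_{l\ge0}\psi(l)$. Each superlevel set of $\psi$ is an interval in $[0,\infty)$. The number of positive integers in it, and the number of nonnegative integers in it, differ from its length by at most $1$. Integrating over the levels gives $|r-1|\le|y|+\sqrt q$.

The interval $[1-\epsilon,1]$ has center $1-\epsilon/2$ and radius $\epsilon/2\ge2\sqrt{qL}$. Since $2\sqrt L-1\ge\sqrt{2L}$,
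\[
|a-(1-\epsilon/2)r|\le(|r-1|-\epsilon/2)_+\le(|y|-\sqrt{2qL})_+.
\]
A standard normal $N$ satisfies $\E(|N|-u)_+\le e^{-u^2/2}$ for $u\ge0$. Therefore
\begin{equation}\label{eq:clip}
\int\big|a(\bm z,\bm v)-(1-\epsilon/2)r(\bm z,\bm v)\big|\,\nu(\bm z)\,d\bm z\le\sqrt q\,e^{-L}\le e^{-L}.
\end{equation}

\emph{Step 2: the net flow is almost linear in $\bm v$.} Define
\[
F(\bm z):=\frac{\langle\bm z,\bm v\rangle}{\sigma^2}\nu(\bm z),\qquad
\phi^+(\bm z):=\sum_{l\ge1}F(\bm z+l\bm v),\qquad
\phi^-(\bm z):=-\sum_{l\le0}F(\bm z+l\bm v).
\]
Both series satisfy $\phi^\pm(\bm z-\bm v)-\phi^\pm(\bm z)=F(\bm z)$. Since $F(\bm z+l\bm v)=(y+lq)e^{-ly-l^2q/2}\nu(\bm z)$, the function $\phi:=r(\cdot,\bm v)\nu$ equals $\phi^+$ where $y\ge0$ and $\phi^-$ where $y<0$. Hence $\phi(\bm z-\bm v)-\phi(\bm z)-F(\bm z)$ vanishes outside the slab $\{0\le y<q\}$. On the slab it equals $\phi^-(\bm z)-\phi^+(\bm z)=-\sum_{l\in\mathbb Z}F(\bm z+l\bm v)$.

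Write $\bm z=u\bm v+\bm z_\perp$ with $\bm z_\perp\perp\bm v$, so that $y=qu$. Under $\nu$, the coordinate $u$ is independent of $\bm z_\perp$ and has density $p(u)=\sqrt{q/(2\pi)}\,e^{-qu^2/2}$, with $qu\,p(u)=-p'(u)$. Poisson summation gives
\[
\sum_{l\in\mathbb Z}p(u+l)=1+2\sum_{l\ge1}e^{-2\pi^2l^2/q}\cos(2\pi lu).
\]
Integrating out $\bm z_\perp$, differentiating this identity and using $q\le1/L$, we obtain
\begin{equation}\label{eq:flow}
\int|\phi(\bm z-\bm v)-\phi(\bm z)-F(\bm z)|\,d\bm z
=\int_0^1\Big|\sum_{l\in\mathbb Z}p'(u+l)\Big|\,du
\le4\pi\sum_{l\ge1}l\,e^{-2\pi^2l^2/q}\le e^{-L}.
\end{equation}

\emph{Step 3: averaging over $\bm v$.} The density $\nu'$ of the new position satisfies
\[
\nu'(\bm z)-\nu(\bm z)=\E_{\bm v}\big[a(\bm z-\bm v,\bm v)\nu(\bm z-\bm v)-a(\bm z,\bm v)\nu(\bm z)\big].
\]
Use \eqref{eq:clip} twice and \eqref{eq:flow} once. The bracket is then within $L^1$ distance $3e^{-L}$ of $(1-\epsilon/2)\nu(\bm z)\langle\bm z,\bm v\rangle/\sigma^2$. For $\bm v=\bm0$ both functions vanish. The latter function averages to zero over $\bm v$, so $\|\nu'-\nu\|_1\le3e^{-L}$. The total variation distance is half of this norm.
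\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
\emph{Step 1: reversing time.} Let $\G_s$ be the $\sigma$-field generated by $\D_s$ and $(\gamma_t,\widehat x_t,U_t)_{s<t\le T}$. Then $\G_T\subseteq\dots\subseteq\G_0$, and $(\gamma_s,\widehat x_s,U_s,\bm v_s)$ is $\G_{s-1}$-measurable. Proposals after round $s$ depend on the first $s$ rounds only through $\D_s$. Thus, given $\G_s$, the input $\gamma_s$ is uniform on $\D_s$, the proposal has law $\pi_s(\gamma_s)$, and $U_s$ is uniform and independent of both. It follows that
\begin{equation}\label{eq:back}
\E[\bm v_s\mid\G_s]=\bm0,\qquad
\E[f_s(\widehat x_s)\mid\G_s]=\frac{\LP_s}s,\qquad
\E[h_{s,j}(\widehat x_s)\mid\G_s]\le\frac{(\sqrt{\beta_js}+\sqrt L)^2}s.
\end{equation}
For a sum over $s\le k$, we apply martingale inequalities to these variables in the order $s=k,\dots,1$.

\emph{Step 2: costs.} We claim that, for each $k$,
\begin{equation}\label{eq:walk}
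\Pr\Big(\max_{i\in[m]}\sum_{s\le k}I_sv_{s,i}>w_k\Big)\le(2m+2k)e^{-L}.
\end{equation}
If $\epsilon=0$, then $I_s=1$, and given $\G_s$ each $v_{s,i}$ lies in an interval of length $3$. By \eqref{eq:back} and the Azuma--Hoeffding inequality, the probability is at most $me^{-2L}$.

Let $\epsilon>0$. We show by induction that the law of $(\bm Z_k,\D_k)$ is within total variation distance $2ke^{-L}$ of $\nu\otimes\mathrm{Law}(\D_k)$. This holds for $k=0$. The pair $(\bm Z_k,\D_k)$ is obtained from $(\bm Z_{k-1},\D_{k-1})$ by a Markov kernel, and kernels do not increase total variation distance. So it suffices to show that the kernel maps $\nu\otimes\mathrm{Law}(\D_{k-1})$ to within $2e^{-L}$ of $\nu\otimes\mathrm{Law}(\D_k)$.

Start from that product law. The pair $(\D_k,\bm v_k)$ is a function of $\D_{k-1}$ and fresh randomness. It therefore has the same law as in the actual run and is independent of $\bm Z_{k-1}\sim\nu$. By \eqref{eq:back}, $\E[\bm v_k\mid\D_k]=\bm0$. Applying Lemma~\ref{lem:filter} conditionally on $\D_k$ completes the induction.

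Now $\sum_{s\le k}I_s\bm v_s=\bm Z_k-\bm Z_0$ and $w_k\ge2\sigma\sqrt{2L}$. The event in \eqref{eq:walk} requires some coordinate of $\bm Z_k$ or $-\bm Z_0$ to exceed $\sigma\sqrt{2L}$. Under $\nu$, each coordinate does so with probability at most $e^{-L}$. This proves \eqref{eq:walk}.

The empirical program ensures $\bar g_{s,i}\le w_s/s$. Outside the event in \eqref{eq:walk},
\[
\sum_{s\le k}g_{s,i}(x_s)=\sum_{s\le k}I_s(v_{s,i}+\bar g_{s,i})\le w_k+\sum_{s\le k}\frac{w_s}s\le b(\epsilon).
\]
The last step uses $2+\ln T\le L$ if $\epsilon>0$, and $\sum_{s\le k}s^{-1/2}\le2\sqrt k$ if $\epsilon=0$.

\emph{Step 3: consumption.} By \eqref{eq:back}, the conditional means of $h_{s,j}(\widehat x_s)$ for $s\le k$ sum to at most
\[
u:=\beta_jk+4\sqrt{\beta_jkL}+L^2\le(\sqrt{\beta_jk}+L)^2.
\]
Rejections only reduce consumption. By Lemma~\ref{lem:conc}, except with probability $e^{-L}$,
\[
\sum_{s\le k}h_{s,j}(x_s)\le(\sqrt u+\sqrt L)^2\le\beta_jk+6\sqrt{\beta_jkL}+3L^2\le\beta_j(k+H).
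\]

\emph{Step 4: the value of the empirical program.} Let $\pi$ be a feasible policy of value $\omega$. For the analysis only, draw $x_s'\sim\pi(\gamma_s)$ and let $\bm v_s':=\bm g_s(x'_s)-\E[\bm g(\pi(\gamma))]$. These steps are i.i.d., centered and in $[-3,3]^m$. Apply the rejection rule to them with a fresh starting point and fresh uniforms $U'_s$, obtaining indicators $I'_s\ge\mathbf 1\{U'_s\le1-\epsilon\}$.

The proof of \eqref{eq:walk}, now with no conditioning on $\D_k$, applies to these steps. Since $\E[\bm g(\pi(\gamma))]\le\bm0$, it bounds the accepted costs. Lemma~\ref{lem:conc} bounds the sums of $h_{s,j}(x'_s)$ and of $\mathbf 1\{U'_s\le1-\epsilon\}f_s(x'_s)$. Except with probability $(2m+2k+n+1)e^{-L}$, we thus have, for all $i$ and $j$,
\begin{gather*}
\sum_{s\le k}I'_sg_{s,i}(x'_s)\le w_k,\qquad \sum_{s\le k}I'_sh_{s,j}(x'_s)\le(\sqrt{\beta_jk}+\sqrt L)^2,\\
\sum_{s\le k}I'_sf_s(x'_s)\ge(1-\epsilon)k\omega-2\sqrt{k\omega L}.
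\end{gather*}
Replace the rejected actions by $\varnothing$ and average over equal inputs. The result is feasible for \eqref{eq:lp}, so
\begin{equation}\label{eq:lpval}
\LP_k\ge(1-\epsilon)k\omega-2\sqrt{k\omega L}.
\end{equation}

\emph{Step 5: reward.} We have $f_s(x_s)\ge X_s:=\mathbf 1\{U_s\le1-\epsilon\}f_s(\widehat x_s)$ and $\E[X_s\mid\G_s]=(1-\epsilon)\LP_s/s$. When \eqref{eq:lpval} holds at all times, these means, over $s\le k$, sum to at least
\[
u:=\big((1-2\epsilon)k\omega-4\sqrt{k\omega L}\big)_+\le k\omega.
\]
Outside a further event of probability $e^{-L}$, Lemma~\ref{lem:conc} gives $\sum_{s\le k}X_s\ge u-2\sqrt{k\omega L}$, as required.

For each $k$, the events excluded in Steps 2--5 have total probability at most $(4m+4k+2n+2)e^{-L}\le10MTe^{-L}$. A union bound over $k$ finishes the proof.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:viol}}\label{app:viol}

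If $4H\le T$, then $L\le T$, and we have surely
\begin{equation}\label{eq:basic}
L\le\sqrt{TL},\qquad 9L\le b_\star\le9\sqrt{TL},\qquad S_\tau\le19\sqrt{TL}.
\end{equation}
For the last bound, if $\tau\ge1$ then \eqref{eq:stop} fails at $k=\tau-1$, so $S_\tau\le b_\star+b(0)+1$.

\begin{lemma}\label{lem:good}
In the stochastic setting, let $4H\le T$ and $\rho=\rho_\stoc$. With probability at least $1-\delta/T$, no test fails, and
\[
S_k\ge k\rho/4-36L\quad\text{for all }k\le\tau,\qquad\quad \Rew\ge\OPT_\stoc-2H-3\tau-6\sqrt{TL}.
\]
\end{lemma}
\begin{proof}
We analyze the execution with the tests switched off, for which \eqref{eq:basic} still holds. On the event constructed below it satisfies all tests, so it coincides with the actual execution.

\emph{Saving.} Combine a policy attaining $\rho$ with an independent bit $\chi$ of mean $\rho$. This is a feasible policy of value $\rho$ for the saving inputs. Since $\epsilon_1\le1/4$, Lemma~\ref{lem:main} gives (T1) and
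\[
S_k\ge k\rho/2-6\sqrt{k\rho L}\ge k\rho/4-36L.
\]
Recall that $\E[\rho_t]\le\rho$. By Lemma~\ref{lem:conc}, except with probability $Te^{-L}$, for every $k$ the first $k$ saving rounds have $\sum_t\rho_t\le2k\rho+2L\le8S_k+290L$. This is (T2).

\emph{Spending.} If this phase has no rounds, then $2H+\tau=T$ and the reward bound is trivial. Otherwise condition on the history up to its start. This fixes $\tau$ and $\epsilon_2\le\tau/T$, and the remaining inputs are still i.i.d. Apply Lemma~\ref{lem:main} with the policy of Lemma~\ref{lem:policy}, whose value we call $\omega$. We obtain (T1). As rewards are nonnegative, the first $k$ spending rounds earn at least
\begin{equation}\label{eq:spend}
(1-2\epsilon_2)_+\,k\omega-6\sqrt{TL}\ \ge\ (k-2\tau)\omega'-6\sqrt{TL}\qquad\text{for }\omega'\in\{\omega^*,\omega_0\}.
\end{equation}
Taking $\omega'=\omega^*\le1$ and $k=T-2H-\tau$ proves the reward bound.

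By Hoeffding's inequality, except with probability $Te^{-L}$, for every $k$ the first $k$ spending rounds have $\sum_t\alpha_tf_t^*\le k\omega_0+\sqrt{TL}$. Using \eqref{eq:spend} with $\omega'=\omega_0\le\rho$, then the saving bound, then \eqref{eq:basic},
\[
\sum_t\big(\alpha_tf_t^*-f_t(x_t)\big)\le2\tau\rho+7\sqrt{TL}\le8S_\tau+288L+7\sqrt{TL}\le447\sqrt{TL}.
\]
This gives (T3). The total failure probability is at most $(20MT^2+2T)e^{-L}\le\delta/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:viol}]
If $4H>T$, Lemma~\ref{lem:fall} shows that all constraints hold at all times. Assume $4H\le T$. Every action played while saving or spending has passed the tests.

\emph{Budgets.} The idle phase leaves $2H\beta_j$ of resource $j$ unused. By (T1), each of the next two phases exceeds the rate $\beta_j$ per round by at most $H\beta_j$ in total. By Lemma~\ref{lem:fall}, the fallback rounds do not exceed this rate in total.

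\emph{Violation at all times.} After $k$ saving rounds, (T1) gives $V_t\le b_\star-S_k$. Once \eqref{eq:stop} is met, and throughout spending,
\begin{equation}\label{eq:safe}
V_t\le b_\star-S_\tau+b(\epsilon_2)\le\Delta.
\end{equation}
Let $t_0$ be the last round before the fallback, with $t_0=T$ if it is never used. Lemma~\ref{lem:fall} gives $V_t\le V_{t_0}$ for $t>t_0$. This proves the first claim. It also shows that $D=(V_{t_0}-\Delta)_+\le b_\star$.

\emph{Final violation, adversarial setting.} If $D=0$, then $V_T\le V_{t_0}\le\Delta$. If $D>0$, then \eqref{eq:stop} was never met and $S_\tau<b_\star$. By (T2) and \eqref{eq:basic}, the saving rounds have $\sum_t\rho_t\le8b_\star+290L\le41b_\star$. At least $T/2$ rounds follow the idle phase, and their margins sum to at least $\rho_\adv T/2\ge42b_\star$. So the fallback is used, and its rounds have $\sum_t\rho_t\ge b_\star\ge D$. Lemma~\ref{lem:fall} gives $V_T\le V_{t_0}-D=\Delta$.

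\emph{Final violation, stochastic setting.} Work on the event of Lemma~\ref{lem:good}. If \eqref{eq:stop} is met, use \eqref{eq:safe}. Otherwise $\tau=T-2H\ge T/2$. Then $S_\tau\ge\rho_\stoc T/8-36L\ge b_\star$, and so $V_T\le0$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:stoc}}\label{app:stoc}

\begin{proof}[Proof of Theorem~\ref{thm:stoc}]
If $4H>T$, then $R_T\le4H$. Otherwise, the complement of the event of Lemma~\ref{lem:good} contributes at most $1$ to the regret, and it suffices to bound $\tau$ on that event.

If $\Delta\ge18\sqrt{TL}$, then \eqref{eq:stop} holds at $k=0$ and $\tau=0$. In general, suppose that $k:=\tau-1\ge1$. Since \eqref{eq:stop} fails at $k$,
\[
\Delta+\frac{k\rho}4\le36L+b_\star+\min\{b(0),b(k/T)\}\le\min\Big\{54\sqrt{TL},\ \frac{206L^2\sqrt m\,T}{k}\Big\}.
\]
Here we used \eqref{eq:basic}, $b_\star\le136L^2\sqrt m$ and $k\le T$. Consequently
\[
\tau\le1+\min\Big\{T,\ \frac{206L^2\sqrt m\,T}\Delta,\ 29Lm^{1/4}\sqrt{\frac T\rho},\ \frac{216\sqrt{TL}}\rho\Big\}.
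\]
Inserting this in the reward bound of Lemma~\ref{lem:good} proves the general claim.

For $\Delta=0$, use also $R_T\le T$. Since $\min\{T,1/\bmin\}\le\sqrt{T/\bmin}$ and $\rho\le\bmin\le1$, the budget terms contribute $\tO(\min\{T,\sqrt{T/\rho}\})\le\tO(\Psi(T,m,\rho,0))$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:adv}}\label{app:adv}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
The first inequality follows from $\alpha\le\alpha_t$ and $\OPT(\bm\gamma)\le\sum_tf_t^*$. If $4H>T$, the second is Lemma~\ref{lem:fall} with $D=0$. Otherwise we bound $\sum_t(\alpha_tf_t^*-f_t(x_t))$ phase by phase, using $\alpha_tf_t^*\le\rho_t\le\bmin$.
\begin{itemize}
\item The idle rounds contribute at most $2H\bmin\le12\sqrt{TL}+6L^2+2$.
\item The saving rounds contribute at most $8S_\tau+290L\le442\sqrt{TL}$, by (T2) and \eqref{eq:basic}.
\item The spending rounds contribute at most $450\sqrt{TL}$, by (T3).
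\item The fallback rounds contribute at most $9\sqrt{TL}+1+\sqrt T$, by Lemma~\ref{lem:fall} and $D\le b_\star$.
\end{itemize}
All four bounds hold on every sample path.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:lb}}\label{app:lb}

Write $\ell:=\ln T$. Both constructions use $2d\le m$ constraints, indexed by a coordinate $i\in[d]$ and a sign. Any remaining constraints are copies of these.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Since $V_T\le T$, the condition $\Pr(V_T>\Delta)\le1/T$ implies $\E[V_T]\le\Delta+1$. We assume only the latter.

\emph{Parameters.} Let $W:=\lfloor T/(1600\ell)\rfloor$, $d:=\min\{\lfloor m/2\rfloor,T\}$ and $c_0:=\min\{1,\sqrt{8\ell/d}\}$. For small $c_1$ and large $T$ we have $220(\Delta+1)\le\sqrt W$. Hence
\[
\zeta:=\max\big\{2,\ 220c_0(\Delta+1),\ 2\sqrt{c_0\rho W},\ 4\rho\sqrt W\big\}\le\sqrt W.
\]
Put $\theta:=\min\{\sqrt W,\zeta/c_0\}$, $c:=\zeta/\theta$, $p:=\theta^2/W$ and $w:=4\sqrt{p\ell/T}$. Then $p,w\le1$, $pT\ge1600\ell$, and
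\begin{equation}\label{eq:par}
c_0\le c\le1,\qquad c\theta\ge2,\qquad \theta\ge220(\Delta+1),\qquad cp\ge4\rho,\qquad wW\le\theta/10.
\end{equation}

\emph{Instance.} In each round, draw independently an offer indicator $O_t\sim\mathrm{Bernoulli}(p)$ and a uniform vector $\bm\xi_t\in\{\pm1\}^d$. An action is a triple $(a,y,\bm u)\in\{0,1\}^2\times[-w,w]^d$. Its reward is $y$, and its costs are
\[
g_{t,(i,\pm)}(a,y,\bm u)=\tfrac14\big[\pm(aO_t\xi_{t,i}+u_i)-c\,aO_t+2cp\,y\big]\in[-1,1].
\]
The void action is $(0,0,\bm0)$. Always playing $(1,0,\bm0)$ shows that $\rho_\stoc\ge cp/4\ge\rho$. Let $N:=\sum_tO_t$, let $J:=\sum_t(1-a_t)O_t$ count the declined offers, and let $\bm Q:=\sum_t(a_tO_t\bm\xi_t+\bm u_t)$. Then
\begin{equation}\label{eq:ident}
4V_T=\|\bm Q\|_\infty+cJ-cN+2cp\,\Rew.
\end{equation}

\emph{Offline value.} By the Chernoff bound, $N\le2pT$ except with probability $e^{-pT/3}\le T^{-2}$. Given any such offer indicators, Hoeffding's inequality shows that $\|\sum_tO_t\bm\xi_t\|_\infty\le wT$ except with probability $2dT^{-4}\le T^{-2}$. When both bounds hold, one can accept all offers, choose a constant $\bm u_t$ with $\bm Q=\bm0$, and feasibly earn $\lfloor N/(2p)\rfloor\le T$. Therefore
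\[
\OPT_\stoc\ge\frac{\E[N]}{2p}-1-\frac{2}{T^2}\cdot\frac T{2p}\ge\frac T2-2.
\]
Taking expectations in \eqref{eq:ident} gives
\begin{equation}\label{eq:reglb}
R_T\ge\frac{\E[\|\bm Q\|_\infty+cJ]-4(\Delta+1)}{2cp}-2.
\end{equation}

\emph{The last $W$ rounds.} Let $\mathcal W$ be the set of rounds $t>T-W$ with $O_t=1$, and $N':=|\mathcal W|$. Let $\bm s$ be the coordinatewise sign of $\sum_{t\in\mathcal W}\bm\xi_t$, with $\mathrm{sign}(0)=0$. Put $\eta_t:=\langle\bm\xi_t,\bm s\rangle/d$, and let $\bm Q'$ be the contribution of the first $T-W$ rounds to $\bm Q$. Since $\|\bm Q\|_\infty\ge\langle\bm Q,\bm s\rangle/d$, every action sequence satisfies
\begin{equation}\label{eq:path}
\|\bm Q\|_\infty+cJ\ge\frac{\langle\bm Q',\bm s\rangle}d+\sum_{t\in\mathcal W}\min\{\eta_t,c\}-wW.
\end{equation}
For an online algorithm, $\bm Q'$ is independent of the centered vector $\bm s$. So the first term on the right has mean zero.

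Condition on $\mathcal W\ne\emptyset$, and let $B$ be a sum of $N'$ independent uniform signs. For $t\in\mathcal W$, the variable $\eta_t$ is an average of $d$ independent variables in $[-1,1]$. By symmetry and H\"older's inequality, its mean is
\[
\mu=\frac{\E|B|}{N'}\ge\frac{(\E B^2)^{3/2}}{N'(\E B^4)^{1/2}}\ge\frac1{\sqrt{3N'}}.
\]
We claim that $\E[\min\{\eta_t,c\}\mid\mathcal W]\ge\min\{\mu,c/2\}-1/T$. If $c=1$, the left side equals $\mu$. Otherwise $dc^2\ge8\ell$ by \eqref{eq:par}, and we use
\[
\min\{\eta_t,c\}\ge\min\{\mu,c/2\}+(\eta_t-\mu)-(\eta_t-\mu-c/2)_+.
\]
The positive part is at most $1$. By Hoeffding's inequality it is nonzero with probability at most $e^{-dc^2/8}\le1/T$, which proves the claim.

The variable $N'$ is binomial with mean $\theta^2$. By Chebyshev's inequality, $N'\ge\theta^2/2$ with probability at least $1/2$. Using $c\theta\ge2$,
\[
\E\sum_{t\in\mathcal W}\min\{\eta_t,c\}\ge\E\min\Big\{\sqrt{\frac{N'}3},\frac{cN'}2\Big\}-1\ge\frac12\min\Big\{\frac\theta{\sqrt6},\frac{c\theta^2}4\Big\}-1\ge\frac\theta5-1.
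\]

\emph{Conclusion.} Combining this with \eqref{eq:par}, \eqref{eq:reglb} and \eqref{eq:path},
\[
R_T\ge\frac{\theta/10-9(\Delta+1)}{2cp}\ge\frac\theta{40cp}=\frac W{40\zeta}.
\]
Substitute the definition of $\zeta$, and use $W=\Omega(T/\ell)$ and $1/c_0\ge\sqrt{d/(8\ell)}$. This gives $R_T=\Omega(\ell^{-3/2}\Psi(T,d,\rho,\Delta))$.

If $d=\lfloor m/2\rfloor$, then $d\ge m/3$ and we are done. If $d=T$, the second term of $\Psi(T,d,\rho,\Delta)$ in \eqref{eq:psi} is at least $T$, and the third is the geometric mean of the first and fourth. Hence $\Psi(T,d,\rho,\Delta)=\min\{T,\sqrt T/\rho\}\ge\Psi(T,m,\rho,\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Let $d:=\min\{\lfloor m/2\rfloor,\lfloor T/4\rfloor\}$, $k:=\max\{1,\lfloor d/(16\ell)\rfloor\}$ and $c:=1/(4\sqrt k)$. For small $c_1$ and large $T$ we have $\kappa<\sqrt k/16$ and $k\le T/(64\ell)$.

There are two actions besides $\varnothing$. The \emph{safe} action has reward $0$ and cost $-\kappa/T$ in every constraint. The \emph{risky} action has reward $1$ and costs $\frac12(\pm\xi_{t,i}-c)$, where the $\bm\xi_t$ are independent and uniform on $\{\pm1\}^d$. Thus $\rho_\stoc\ge c/2\ge1/(8\sqrt m)$. By Hoeffding's inequality, always playing the risky action is feasible except with probability $2de^{-T/(32k)}\le1/T$. So $\OPT_\stoc\ge T-1$.

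Call a sequence \emph{good} if $\|\sum_{t\in K}\bm\xi_t\|_\infty\ge\sqrt k/2$ for every set $K$ of $k$ rounds. If $k=1$, every sequence is good. Otherwise fix $K$. By the Paley--Zygmund inequality, each coordinate of the sum independently has absolute value at least $\sqrt k/2$ with probability at least $3/16$. A sequence is therefore good except with probability $T^ke^{-3d/16}\le T^{-2}$.

Suppose that, on some good sequence, the algorithm plays its $k$-th risky action at some round $t$ with positive probability. Modify the inputs after round $t$ so that the risky action has zero reward and costs. The new sequence has $\rho_\adv\ge\kappa/T$. With positive probability it yields
\[
V_T\ge\tfrac12\big(\sqrt k/2-ck\big)-\kappa=\sqrt k/8-\kappa>\kappa,
\]
contrary to the hypothesis. So the algorithm earns less than $k$ on good sequences, and $R_T\ge T-k-2\ge T/2$.
\end{proof}

\end{document}
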